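# Changing the Cost Function While Learning *A Posteriori* Probabilities in Multiclass Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a network can represent the *a posteriori* probabilities, all strict sense Bayesian (SSB) cost functions, or strictly proper losses, have the same optimal weights. This paper asks whether one may therefore switch freely among them during gradient learning. For single-layer networks with two classes, one may. With three or more classes, every activation function admits problems in which switching among symmetric SSB costs drives the weights from arbitrarily near the optimum to a fixed distance from it. The region protected against costs of condition number $\kappa$ then has radius of exact order $\kappa^{-1/2}$. Separable costs, however badly conditioned, can be switched freely near a generic optimum. Finally, we characterize the activation functions for which switching is safe with orthogonal inputs. For the softmax and generic probabilities, switching is safe iff the inputs are mutually orthogonal.**

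***Index Terms*—Neural networks, probability estimation, proper losses, switched systems.**

## I. Introduction

"COST" and "constant" descend from the same Latin verb, *constare*, to stand firm. Learning theory has mostly respected this kinship: the cost function is chosen first, and it stays fixed while the weights move.

In probability estimation there seems to be no need for this. Cid-Sueiro *et al.* [1] described the multiclass costs whose minimization yields the *a posteriori* probabilities, which statisticians know as strictly proper scoring rules [2], and they singled out the separable and the symmetric ones. They also observed that different costs suit different stages of training, and noted the lack of a theory for adapting the cost as learning proceeds. The first question for such a theory is whether changing the cost can do harm. If every cost has the same optimum, and the weights are already close to it, do they stay close?

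The choice of a fixed cost has since been studied in depth [3], [4], and costs that vary during training have been used in practice [5], [6]. The closest guarantees concern reweighting. Zhai *et al.* [7] allow time-varying sample weights, although their convergence theorems for the unregularized square loss require these weights to tend to positive limits. Güntürk and Thao [8] show that projections onto finitely many subspaces of a Euclidean space, taken in any order, trace paths whose length is at most a constant times the initial norm. To our knowledge, the question has not been considered for SSB costs.

Switching among stable systems is a well-known source of instability [9], but the usual linear mechanism is absent here. After linearization at the optimum, *every* SSB rule decreases the Euclidean distance to it. We show that the matter is decided by the second derivatives of the activation function, and that with three or more classes no activation function is safe for all problems. We also determine how ill conditioned the costs must be to cause harm, and show that separability removes the difficulty.

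Section II formulates the problem. Section III contains the main result and the matching stability bound. Section IV deals with separable costs, and Section V with orthogonal inputs. Section VI discusses an example and the limits of the analysis, and Section VII concludes. The longer proofs are in the Appendixes.

## II. Problem Formulation

Let $S=\{y\in\mathbb R^L: y_i>0,\ \sum_i y_i=1\}$ and $A=\{u\in\mathbb R^L:\sum_i u_i=0\}$. Costs and activation functions are smooth, and derivatives are taken along $A$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

Following the representation in [1], [2], an *SSB cost* is a function of the output $y$ and the target $d$ of the form

$$C(y,d)=v(y)+\nabla v(y)\cdot(d-y),\qquad H(y)=-\nabla^2v(y)\succ0. \tag{1}$$

If the class probabilities are $p$, its mean is $C(y,p)$, whose gradient in $y$ is $H(y)(y-p)$. The cost is *symmetric* if $v$ is invariant under permutations of the classes. It is *separable* if, up to a function of $d$,

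$$C(y,d)=\sum_{i=1}^L\int_{d_i}^{y_i}g_i(\alpha)(\alpha-d_i)\,d\alpha,\qquad g_i>0. \tag{2}$$

The quadratic cost and the cross entropy have both properties.

An *activation function* is a diffeomorphism $h:A\to S$, and $J$ denotes its Jacobian. The main example is the softmax, $h_i(o)=e^{o_i}/\sum_j e^{o_j}$. A single layer perceptron (SLP) computes $y=h(Wx)$, where $W:\mathbb R^n\to A$ is linear.

A *problem* consists of nonzero inputs $x_1,\dots,x_N$ spanning $\mathbb R^n$, their probabilities $\pi_k>0$, and *a posteriori* probabilities $p_k=h(W^*x_k)$. Thus the network is sufficient, and $W^*$ is the unique minimizer of every mean SSB cost. We assume that no two inputs are parallel, which is automatic for distinct inputs with a bias component. Put

$$U=W-W^*,\quad u_k=Ux_k,\quad y_k=h(Wx_k),\quad z_k=y_k-p_k,\quad J_k=J(Wx_k).$$

We study the mean gradient rule in continuous time,

$$\dot W=-\sum_{k=1}^N\pi_k\,J_k^TH(y_k)z_k\,x_k^T. \tag{3}$$

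The letter $K$ denotes constants that depend on the problem and on $h$, but not on the costs. Its value may change from line to line.

*Definition 1—Schedule:* A schedule is a piecewise constant choice of the cost in (3), with finitely many changes in each bounded time interval.

*Definition 2—Safe Problem:* A problem is safe for a family of costs if, for every $R>0$, there is an $\epsilon>0$ such that no schedule from the family leads from $\|U\|<\epsilon$ to $\|U\|\ge R$.

A symmetric cost cannot treat two outputs differently if one is a permutation of the other. The negative results therefore use the following condition.

*Definition 3—Untied Problem:* A problem is untied if the $L!\,N$ vectors obtained by permuting the components of $p_1,\dots,p_N$ are all different.

## III. General SSB Schedules

### A. The Protected Region

We begin with what can be guaranteed. The binary part of the next theorem is a familiar sign argument; see, e.g., [10].

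*Theorem 1:* There is a $c>0$ with the following property. Suppose that the ratio between the extreme eigenvalues of $H(y_k)$ is at most $\kappa$ for all $k$ throughout a schedule, and that initially $\|U\|\le c\kappa^{-1/2}$. Then $\|U\|$ never increases. If also $H\succeq I$, it tends to zero exponentially. For $L=2$, $\|U\|$ never increases, whatever its initial value.

*Proof:* By (3),

$$\frac{d}{dt}\|U\|^2=-2\sum_k\pi_k\,(J_ku_k)^TH(y_k)z_k. \tag{4}$$

If $L=2$, then $J_ku_k$ and $z_k$ are scalars of the same sign, because $h$ is monotone. In general, for $\|U\|\le1$, Taylor's formula gives $J_ku_k=z_k+e_k$ with $|e_k|\le K\|U\|\,|z_k|$. By the Cauchy–Schwarz inequality,

$$|e_k^THz_k|\le(e_k^THe_k)^{1/2}(z_k^THz_k)^{1/2}\le K\sqrt\kappa\,\|U\|\,z_k^THz_k.$$

For small $c$, (4) is therefore at most $-\sum_k\pi_kz_k^THz_k$. When $H\succeq I$, this is at most $-\|U\|^2/K$. ■

### B. Three or More Classes

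The radius in Theorem 1 shrinks as $\kappa$ grows. We show that this is not a defect of the Euclidean distance as a Lyapunov function.

*Definition 4—Bending:* The activation function bends at $o\in A$ if the vector

$$Q_o(u)=J(o)^{-1}D^2h(o)[u,u] \tag{5}$$

fails to be a multiple of $u$ for some $u\in A$. Equivalently, some straight line through $o$ is mapped to a curve with nonzero curvature at $h(o)$.

*Proposition 1:* Let $L\ge3$. Every activation function bends on a nonempty open set, which is dense if $h$ is analytic. The softmax bends everywhere.

*Proof:* Bending is the nonvanishing of $u\mapsto Q_o(u)\wedge u$, so for the first statement it suffices to find one point. If there is none, $h$ maps lines into lines. Take a line $\Gamma$ and a point $o\notin\Gamma$. In the plane they span, every line through $o$ but one meets $\Gamma$. Hence, in some plane through $h(o)$, every line through $h(o)$ but one meets $h(\Gamma)$. This is impossible, because $h(\Gamma)$ is a bounded segment not containing $h(o)$.

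For the softmax, the curve $y=h(o+tu)$ satisfies $\dot y_i=y_i(u_i-\bar u)$ and $\ddot y_i=y_i[(u_i-\bar u)^2-s^2]$, where $\bar u$ and $s^2$ are the mean and variance of $u$ under $y$. These vectors are not parallel if $u$ has three different components. ■

*Theorem 2:* Let $L\ge3$. Consider an untied problem in which no input is orthogonal to all the others, and suppose that $h$ bends at every $W^*x_k$. There are $R,K>0$ with the following property. From **any** initial weights with $0<\|U\|=\epsilon<R$, a finite schedule of symmetric SSB costs satisfying

$$I\preceq H(y)\preceq K\epsilon^{-2}I\qquad\text{for all }y\in S \tag{6}$$

leads to $\|U\|\ge R$.

*Proof:* See Appendix A. ■

By Proposition 1, every activation function has such problems, already with two inputs. The escape can be repeated: apply the cost with $H=I$ until $\|U\|$ returns to $\epsilon$, if it ever does, and start again. The weights then never converge to $W^*$. Combining Theorems 1 and 2 gives the following.

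*Corollary 1:* Under the hypotheses of Theorem 2, consider the largest ball around $W^*$ from which all schedules with $I\preceq H\preceq\kappa I$ converge to $W^*$. For large $\kappa$, its radius lies between two positive multiples of $\kappa^{-1/2}$. The same holds if only symmetric costs are allowed.

The mechanism is as follows. Define

$$\xi_k=J_k^{-1}z_k. \tag{7}$$

The $k$th term of (3) has the form $a_kx_k^T$ with $a_k\cdot\xi_k\le0$, and an ill-conditioned cost can make $a_k$ almost orthogonal to $\xi_k$. Such a motion is nearly reversible. To first order it rotates $u_k$ and preserves $\|U\|$, but it changes $\|U\|^2$ by a cubic amount. When two inputs are correlated, the rotations can be arranged so that these amounts accumulate.

## IV. Separable Schedules

Let $r_j(W)$, $j=(k,i)$, denote the residuals $y_{k,i}-p_{k,i}$. For separable costs, (3) becomes

$$\dot W=-\sum_j\gamma_j(t)\,r_j\nabla r_j,\qquad \gamma_j=\pi_kg_i(y_{k,i})\ge0. \tag{8}$$

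The coefficients may be arbitrarily unequal, but the list of residuals is fixed.

*Definition 5—Regular Optimum:* $W^*$ is regular if every subfamily of the gradients $\nabla r_j$ has constant rank near $W^*$.

Since rank is lower semicontinuous, the regular points form a dense open set. If the inputs are linearly independent, every $W^*$ is regular, because $W\mapsto(y_1,\dots,y_N)$ is then a diffeomorphism.

*Theorem 3:* Let $W^*$ be regular. For all initial weights $W_0$ in a neighborhood of $W^*$, every schedule of separable SSB costs satisfies

$$\int_0^\infty\|\dot W\|\,dt\le K\|W_0-W^*\|. \tag{9}$$

Hence the problem is safe for separable costs, and the weights converge. The limit is $W^*$ if the functions $g_i$ in the schedule have a common positive lower bound.

*Proof:* See Appendix B. ■

Neither the neighborhood nor $K$ depends on the costs. Bound (9) is a nonlinear, continuous-time counterpart of the length bound in [8]. Its proof uses only (8) and Definition 5. Thus (9) also holds for smooth multilayer networks near a regular exact fit, and with arbitrary time-varying sample weights.

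## V. Orthogonal Inputs

### A. Master Costs

If the inputs are mutually orthogonal, each $o=Wx_k$ evolves by itself. Up to a constant factor in time,

$$\dot o=-J^TH(y)(y-p),\qquad y=h(o). \tag{10}$$

Theorem 2 does not apply, and the answer depends on the activation function.

*Definition 6—Master Cost:* An SSB cost $C_0$ is a master cost for $h$ if $C_0(y,p)$ is nonincreasing along (10) for every $p\in S$ and every SSB cost.

*Theorem 4:* The following properties of an activation function are equivalent.

1) Every problem with orthogonal inputs is safe for all SSB costs.
2) Every problem with orthogonal inputs is safe for symmetric SSB costs.
3) There is a positive function $\mu$ on $S$ such that $\mu\,(JJ^T)^{-1}$, regarded as a function of $y$, is the Hessian of some function.
4) There is a master cost.

*Proof:* See Appendix C. ■

Thus switching is safe for all these problems only when all the rules descend one and the same SSB cost.

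### B. The Softmax

For the softmax, consider the multiclass exponential loss used in boosting [11], [12],

$$C_0(y,d)=\sum_id_ie^{-o_i}=\mu(y)\sum_i\frac{d_i}{y_i},\qquad\mu(y)=\Big(\prod_iy_i\Big)^{1/L}. \tag{11}$$

It has the form (1) with $v=L\mu$. Let $\Pi$ be the orthogonal projection onto $A$, and let $p/y$ be the componentwise quotient. Since $J=\operatorname{diag}(y)-yy^T$, we have $J\Pi(p/y)=p-y$. Therefore

$$\nabla_oC_0(y,p)=-\mu\,\Pi(p/y)=\mu J^{-1}(y-p).$$

Along (10), the derivative of $C_0(y,p)$ is $-\mu\,(y-p)^TH(y-p)\le0$, so $C_0$ is a master cost. This completes the answer for the softmax.

*Corollary 2:* For the softmax with $L\ge3$, an untied problem is safe for all SSB costs, or for the symmetric ones, iff its inputs are mutually orthogonal.

*Proof:* Sufficiency follows from Theorem 4. For necessity, start with $u_k=0$ for every input that is orthogonal to all the others. These errors remain zero under any schedule. Apply Theorem 2 to the remaining inputs, in their span. ■

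The universal rule of [1], $\Delta W\propto(d-y)x^T$, is the gradient rule of a cost when $J^TH=I$. We then say that $h$ is *matched* to that cost. The softmax is matched to the cross entropy, and it is exceptional in the following sense.

*Theorem 5:* Let $L\ge4$, and let $h$ be matched to a symmetric separable cost, that is, to (2) with $g_i=g$. Then $h$ has the properties in Theorem 4 iff $h(o)=\operatorname{softmax}(\alpha o+b)$ for some $\alpha>0$ and $b\in A$.

*Proof:* See Appendix D. ■

## VI. Discussion

The smallest example is a three-class softmax SLP with a bias and one binary feature, with untied probabilities. There are four free weights, and $W^*$ is the only stationary point of every SSB cost, so local minima play no role. If the feature is coded as $\pm1$, the inputs $(1,1)$ and $(1,-1)$ are orthogonal, and every schedule decreases the mean of (11). If it is coded as $0$ or $1$, the network represents the same functions, but Theorem 2 applies and symmetric costs can expel the weights from arbitrarily near $W^*$. With either coding, separable schedules are safe.

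The costs built in Appendix A are themselves sums of functions of linear combinations $q\cdot y$ of the outputs. Appendix B applies to any fixed finite list of such combinations, under the same rank condition. The harm therefore comes from changing the directions $q$ in which errors are measured. Changing the function $g$ or reweighting the samples, which are among the adaptations discussed in [1], leaves those directions fixed.

The analysis has limits. The schedules in Theorem 2 are worst cases, chosen with knowledge of the problem, and we do not claim that any particular adaptive method produces them. All results concern the mean rule and finitely many inputs. Theorems 2 and 3 are local.

## VII. Conclusions

Having a common optimum does not make SSB costs interchangeable during learning. With three or more classes and correlated inputs, no activation function makes switching safe in general, and the protected radius has order $\kappa^{-1/2}$. Separability restores safety at every regular optimum. With orthogonal inputs, safety is equivalent to the existence of a master cost, and for the softmax the exponential loss is one.

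It remains open whether schedules can steer a softmax SLP to arbitrary weights, whether Theorem 5 holds for $L=3$, and what happens when the inputs have a density.

## Appendix A
## Proof of Theorem 2

### A. Moves

For an index $k$ and a skew-symmetric operator $B$ on $A$, define

$$V(W)=B\xi_k\,x_k^T/|x_k|^2. \tag{12}$$

This field vanishes at $W^*$. Let $\Phi^t$ be its flow. We call $\Phi^1$ the *move* $(k,B)$; its inverse is the move $(k,-B)$.

*Lemma 1:* Fix an untied problem, $k$ and $B$. Let $W_0$ be near $W^*$, $\lambda\ge1$ and $t\in[0,1]$. Some finite schedule of symmetric costs with $I\preceq H\preceq K\lambda^2I$ takes $W_0$ to within $K\|W_0-W^*\|/\lambda$ of $\Phi^t(W_0)$. The neighborhood and $K$ may depend on $B$, but not on $\lambda$ or $t$.

*Proof:* We first find, for each $W\ne W^*$ near $W^*$, one such cost whose velocity (3) at $W$ satisfies

$$\|\dot W-\lambda V(W)\|<K\|U\|. \tag{13}$$

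If $z_k=0$, then $V(W)=0$ and we take $H=I$. Otherwise put

$$b=-\frac{\lambda\,J_k^{-T}B\xi_k}{\pi_k|x_k|^2},\qquad q=\frac{z_k+b}{|z_k|}.$$

Since $B$ is skew, $b\cdot z_k=0$. Hence $qq^Tz_k=z_k+b$. Also $|q|\le K\lambda$. If $H(y_k)=I+qq^T$ and $H(y_l)=I$ for $l\neq k$, the term $b$ contributes exactly $\lambda V$ to (3). The other terms are $O(\|U\|)$ uniformly in $\lambda$, so (13) holds.

Near $W^*$ the permuted outputs $\sigma y_l$ are all different. Perturb $q\in A$ slightly, preserving (13), so that the numbers $q\cdot\sigma y_l$ are all different. Choose a smooth $\psi$ with $0\le\psi''\le1$ such that $\psi''$ equals one at $q\cdot y_k$ and zero at the rest of these numbers. Then

$$v(y)=-\tfrac12|y|^2-\sum_\sigma\psi(q\cdot\sigma y)$$

is symmetric, has the required Hessians at the outputs, and satisfies $I\preceq H\preceq(1+L!\,|q|^2)I$.

Now let $W_0\ne W^*$. While (13) holds, $\|\dot U\|\le K_1\lambda\|U\|$ for a constant $K_1$. During a time $1/\lambda$, the trajectory thus remains in the compact shell

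$$e^{-K_1}\le\|U\|/\|W_0-W^*\|\le e^{K_1}.$$

Cover this shell with finitely many open sets, on each of which a single cost satisfies (13). By compactness there is a $\Delta>0$ such that, from any point of the shell, one of these costs maintains (13) for a time $\Delta$. Switch accordingly every $\Delta$ until time $t/\lambda$. After rescaling time by $\lambda$, the velocity differs from $V$ by at most $K\|U\|/\lambda$. Gronwall's inequality gives the result. ■

### B. The Gain of a Sequence of Moves

Write $Q_k$ for (5) at $W^*x_k$. Taylor's formula gives $\xi_k=u_k-\frac12Q_k(u_k)+O(|u_k|^3)$.

The linear part of the move $(k,B)$ therefore replaces $u_k$ by $e^Bu_k$ and leaves $Ux$ unchanged for $x\perp x_k$. It preserves $\|U\|$. Along the flow of (12),

$$\frac d{dt}\|U\|^2=\frac{2u_k\cdot B\xi_k}{|x_k|^2}=\frac{Q_k(u_k)\cdot Bu_k}{|x_k|^2}+O(\|U\|^4). \tag{14}$$

Consequently, a finite sequence $w$ of moves sends $U$ to a point $U'$ with

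$$U'=G_wU+O(\|U\|^2),\qquad\|U'\|^2=\|U\|^2+c_w(U)+O(\|U\|^4), \tag{15}$$

where $G_w$ is orthogonal and $c_w$ is a cubic form, which we call the *gain* of $w$. If $w'w$ denotes $w$ followed by $w'$, then

$$G_{w'w}=G_{w'}G_w,\qquad c_{w'w}=c_w+c_{w'}\circ G_w. \tag{16}$$

Fix two inputs, say $x_1$ and $x_2$, with $s=x_1\cdot x_2\ne0$, and use only their moves. Let $X$ be the plane they span, and $\mathcal U$ the space of linear maps $X\to A$. The pair $(u_1,u_2)$ is a system of linear coordinates on $\mathcal U$. Both $G_w$ and $c_w$ involve only the restriction $U|_X$, so we regard them as defined on $\mathcal U$.

### C. The Gains Are Unbounded

Give the cubic forms on $\mathcal U$ the $L^2$ norm of the unit sphere. By (16), the maps $P\mapsto P\circ G_w-c_w$ form a group of isometries of this Euclidean space. Suppose that the $c_w$ are bounded. Then the orbit of $0$ is bounded, and the center $P$ of the smallest ball containing it is fixed by the group. Thus $c_w=P\circ G_w-P$ for all $w$.

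Define $F_k(U)\in A$ by $F_k(U)\cdot a=DP(U)[ax_k^T]$. Differentiating the last identity for the move $(k,tB)$ at $t=0$, and using (14), gives

$$(F_k-Q_k(u_k))\cdot Bu_k=0\qquad\text{for all skew }B,\quad k=1,2.$$

In orthonormal coordinates of $A$, the quadratic map $T=F_k-Q_k(u_k)$ thus satisfies $T_iu_{k,j}=T_ju_{k,i}$. Since $\dim A\ge2$, the polynomial $T_i$ is divisible by $u_{k,i}$, with a quotient independent of $i$. Hence

$$F_k(U)=Q_k(u_k)+\ell_k(U)\,u_k \tag{17}$$

for some linear forms $\ell_k$.

Equality of the mixed derivatives of $P$ means that $a\cdot DF_1[bx_2^T]=b\cdot DF_2[ax_1^T]$ for all $a,b\in A$. At the point $u_1=b$, $u_2=0$, (17) turns this into

$$a\cdot\big[\,2sQ_1(b)+s\,\ell_1(U)\,b+\ell_1(bx_2^T)\,b\,\big]=s\,\ell_2(U)\,a\cdot b.$$

Since $a$ is arbitrary and $s\ne0$, the vector $Q_1(b)$ is a multiple of $b$ for every $b$. This contradicts bending. The forms $c_w$ are therefore unbounded.

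### D. A Gain Is Available in Every Direction

We first show that the closure of the group $\{G_w\}$ is transitive on the unit sphere of $\mathcal U$. For this purpose we may normalize $x_1$ and $x_2$. Write

$$x_2=sx_1+te,\qquad x_1=sx_2+te',$$

where $e\perp x_1$ and $e'\perp x_2$ are unit vectors and $st\ne0$.

On an orbit of the closure, choose $U$ maximizing $|u_1|$. The linear parts of the moves of input 2 rotate $u_2$ arbitrarily and fix $Ue'$. Since $u_1=su_2+tUe'$, maximality implies that $u_1\neq0$ and that $u_2$ is a multiple of $u_1$. Then $Ue$ is also a multiple of $u_1$.

The linear parts of the moves of input 1 rotate $u_1$ arbitrarily, fix $Ue$, and produce other maximizers. As $\dim A\ge2$, it follows that $Ue=0$. Every orbit thus contains all the maps $ux_1^T$ with $|u|=1$, which proves transitivity.

Now fix a unit $U\in\mathcal U$. The points $G_wU$ are dense in the sphere. A nonzero cubic form is odd, so it is positive at one of them. By compactness of the unit sphere of cubic forms, there are sequences $w_1,\dots,w_m$ and a $\delta>0$ such that

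$$\max_jP(G_{w_j}U)\ge\delta\|P\|_{L^2}\qquad\text{for all cubic forms }P.$$

By (16), $c_{ww_j}(U)=c_{w_j}(U)+c_w(G_{w_j}U)$, and Part C shows that these numbers are unbounded above. In particular, some sequence has gain greater than one at $U$. By compactness of the sphere, there is a finite set $\mathcal F$ of sequences such that

$$\max_{w\in\mathcal F}c_w(U)\ge\|U\|^3\qquad\text{for all }U\in\mathcal U. \tag{18}$$

### E. Conclusion

Take such a finite set for every nonorthogonal pair of inputs. Given a weight error $U$, choose $k$ maximizing $|u_k|$ and an input not orthogonal to $x_k$. Let $X$ be the plane of this pair. Since the inputs span $\mathbb R^n$, we have $\|U|_X\|\ge\|U\|/K$.

Choose $w$ according to (18), and imitate its moves one after another by Lemma 1. Only finitely many sequences are involved, so the constants are uniform. By (15), for small $\|U\|$ the resulting error $U''$ satisfies

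$$\|U''\|^2\ge\|U\|^2+\delta\|U\|^3-K\|U\|^4-K\|U\|^2/\lambda, \tag{19}$$

with fixed constants $0<\delta\le1\le K$.

Take $R\le\delta/(4K)$ small enough for (19) to hold when $\|U\|<R$, and put $\lambda=4K/(\delta\epsilon)$. While $\epsilon\le\|U\|<R$, each round increases $\|U\|^2$ by at least $\delta\epsilon^3/2$. The distance $R$ is reached after finitely many rounds, and the Hessian bound in Lemma 1 gives (6).

## Appendix B
## Proof of Theorem 3

For a set $\mathcal I$ of indices, let $d_{\mathcal I}(W)$ be the distance from $W$ to the set where $r_j=0$ for all $j\in\mathcal I$, with $d_\emptyset=0$. By the constant rank theorem, this set is a manifold near $W^*$, and $d_{\mathcal I}$ is comparable to $\sum_{j\in\mathcal I}|r_j|$. The function $d_{\mathcal I}$ is smooth near $W^*$ wherever it is positive.

Put $n_j=\operatorname{sign}(r_j)\nabla r_j$. Expanding $r_j$ between $W$ and its nearest point on the manifold gives

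$$\nabla d_{\mathcal I}\cdot n_j=|r_j|/d_{\mathcal I}+O(d_{\mathcal I})\qquad(j\in\mathcal I,\ r_j\ne0). \tag{20}$$

We use Clarke's directional derivative $f^\circ(W;n)$ of a locally Lipschitz function [13]. It is sublinear in $n$, is subadditive in $f$, and equals the usual derivative when $f$ is $C^1$. For a finite minimum, it is at most the largest derivative among the active branches. Along a piecewise smooth path, $\frac d{dt}f\le f^\circ(W;\dot W)$ almost everywhere.

We construct, by induction on $|\mathcal I|$, Lipschitz functions $f_{\mathcal I}$ near $W^*$ such that

$$d_{\mathcal I}\le f_{\mathcal I}\le Kd_{\mathcal I},\qquad f_{\mathcal I}^\circ(W;-n_j)\le-1\quad(j\in\mathcal I,\ r_j\ne0). \tag{21}$$

Start with $f_\emptyset=0$, and suppose that the functions are known for all $\mathcal J\subsetneq\mathcal I$. Choose $K_0$ such that, for these $\mathcal J$ and all $j\in\mathcal I$, the quantity $K_0(d_{\mathcal J}+|r_j|)$ bounds $d_{\mathcal J\cup\{j\}}$, and also bounds $f_{\mathcal J\cup\{j\}}$ when $\mathcal J\cup\{j\}\ne\mathcal I$. Put

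$$b_l=\eta\,[(2K_0+1)^l-1],$$

with $\eta>0$ chosen so that $b_{|\mathcal I|}=1$. Then $b_{l+1}-b_l=2K_0(b_l+\eta)$. For a constant $D\ge3$, define

$$f_{\mathcal I}=\min_{\mathcal J\subsetneq\mathcal I}\big[(D-2b_{|\mathcal J|})\,d_{\mathcal I}+2f_{\mathcal J}\big]. \tag{22}$$

Clearly $d_{\mathcal I}\le f_{\mathcal I}\le Dd_{\mathcal I}$. Let $j\in\mathcal I$ with $r_j\neq0$. There are two cases.

1) *$|r_j|\ge\eta d_{\mathcal I}$.* By (20), near $W^*$ every branch of (22) has derivative at most $-(D-2)\eta/2+K$ in the direction $-n_j$, with $K$ independent of $D$. Fix $D$ so that this is at most $-1$.

2) *$|r_j|<\eta d_{\mathcal I}$.* We claim that every active $\mathcal J$ contains $j$. Suppose that one does not, and let $l=|\mathcal J|$. Comparison with the branch $\emptyset$ gives $d_{\mathcal J}\le f_{\mathcal J}\le b_ld_{\mathcal I}$. Hence
$$K_0(d_{\mathcal J}+|r_j|)<\tfrac12(b_{l+1}-b_l)\,d_{\mathcal I}.$$
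It follows that $d_{\mathcal J\cup\{j\}}<d_{\mathcal I}$, so $\mathcal J\cup\{j\}\ne\mathcal I$, and then that $f_{\mathcal J\cup\{j\}}<(b_{l+1}-b_l)d_{\mathcal I}$. The branch $\mathcal J\cup\{j\}$ is therefore strictly smaller than the branch $\mathcal J$, a contradiction. By induction and (20), each active branch now has derivative at most $KDd_{\mathcal I}-2$. This is at most $-1$ in a smaller neighborhood.

This proves (21). Let $f$ be the function for the full index set. Rule (8) reads $\dot W=-\sum_j\gamma_j|r_j|n_j$, so sublinearity gives

$$\frac d{dt}f\le-\sum_j\gamma_j|r_j|\le-\|\dot W\|/K$$

almost everywhere. As long as the path stays in the neighborhood, its length is at most $Kf(W_0)\le K\|W_0-W^*\|$. If $W_0$ is close enough to $W^*$, the path cannot leave, and (9) follows.

Finally, if the $\gamma_j$ have a positive lower bound, every $|r_j|$ is integrable in time. The limit of the weights then has zero residuals, so it is $W^*$.

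## Appendix C
## Proof of Theorem 4

Put $M=(JJ^T)^{-1}$. If 3) holds, let $C_0$ be an SSB cost with matrix $H_0=\mu M$. Along (10) we have $\dot y=-JJ^TH(y-p)$, so

$$\frac d{dt}C_0(y,p)=-\mu\,(y-p)^TH(y-p)\le0.$$

This proves 4). A master cost has a strict minimum at $y=p$, so it is a common Lyapunov function for each input. Thus 4) implies 1), which clearly implies 2).

It remains to derive 3) from 2). This is trivial for $L=2$, so let $L\ge3$. The argument follows Carathéodory's idea of obtaining an integrating factor from the existence of inaccessible states; see [14]. Define one-forms on $S$ by

$$\beta_a=a^TM\,dy\quad(a\in A),\qquad\omega_p=(y-p)^TM\,dy.$$

Since $M$ is symmetric, at the point $y=p+a$ we have

$$\omega_p=\beta_a,\qquad d\omega_p=d\beta_a. \tag{23}$$

Consider a problem with one input, and let $p$ have distinct components. Such $p$ are dense in $S$. Since $\omega_p=\xi\cdot do$, the fields (12), with $B$ ranging over a basis of the skew operators, span $\ker\omega_p$ away from $p$. By Lemma 1, symmetric schedules approximate any finite succession of forward or backward flows of these fields in a fixed neighborhood of $p$.

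*Step 1: $\beta_a\wedge d\beta_a=0$ for all $a$.* This is automatic for $L=3$. Otherwise, suppose that it fails at $p$. By (23), $\omega_p\wedge d\omega_p\ne0$ on a connected neighborhood of a segment $\{p+ta:0<t\le t_0\}$. There the fields and their Lie brackets span the tangent space. The Chow–Rashevskii theorem [14] states that, under this condition, any two points of a connected manifold are joined by finitely many arcs of the flows. So $p+t_0a$ can be approached from points arbitrarily near $p$, contrary to 2). Continuity extends the identity to all of $S$.

*Step 2: There is a one-form $\theta$ such that*

$$d\beta_a=\theta\wedge\beta_a\qquad\text{for all }a. \tag{24}$$

This is pointwise linear algebra, as in [15]. Define a skew bilinear map $T:A\times A\to A$ by $\beta_a(T(X,Y))=d\beta_a(X,Y)$. By Step 1, every covector vanishing on $X$ and $Y$ also vanishes on $T(X,Y)$. So $T(X,Y)$ lies in their span.

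For $X\ne0$, the map $T(X,\cdot)$ therefore induces a scalar $\theta(X)$ on $A/\mathbb RX$. This scalar equals $\operatorname{tr}T(X,\cdot)/(L-2)$, so it is linear in $X$ and smooth in $y$. Skewness gives $T(X,Y)=\theta(X)Y-\theta(Y)X$, which is (24).

*Step 3: $d\theta=0$.* Differentiating (24) gives $d\theta\wedge\beta_a=0$ for all $a$. For $L\ge4$, this forces $d\theta=0$.

For $L=3$, suppose that $d\theta\ne0$ at a point $p$ with distinct components. Take $B\ne0$. The linear part of the field $V$ generates a rotation, so its orbits near $p$ define a smooth increasing return map $\tau$ on a short ray $0<s<s_0$.

By (23) and (24), $d\omega_p=\theta\wedge\omega_p$. Since $\omega_p(V)=0$, the Lie derivative of $\omega_p$ along $V$ is $\theta(V)\omega_p$. At a fixed point of $\tau$ we thus have $\tau'=\exp\oint\theta$, where the integral is taken over the closed orbit. By Stokes' theorem, $\tau'-1$ is nonzero and has the same sign at all fixed points near $p$. Hence $\tau(s)-s$ has at most one zero there, and has none in some interval $(0,s_1]$.

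Either $V$ or $-V$ then spirals from arbitrarily near $p$ out to a fixed distance. This contradicts 2), so $d\theta=0$ on a dense set and hence everywhere.

Since $S$ is convex, $\theta=-d\log\mu$ for some $\mu>0$. By (24), every $\mu\beta_a$ is closed. The symmetric matrix $\mu M$ is then the Jacobian of a vector field, and so it is a Hessian.

## Appendix D
## Proof of Theorem 5

The stated activation functions satisfy property 3) of Theorem 4 because their Jacobians, as functions of $y$, are constant multiples of that of the softmax.

Conversely, matching gives $J^{-1}=H$. Write $g_i$ for $g(y_i)$, and let $\nu=L^{-1}\sum_ig_i\,dy_i$, which is a closed form. Then

$$do_i=g_i\,dy_i-\nu. \tag{25}$$

The function $g$ is unbounded near zero. Otherwise (25) would give $h^{-1}(y)$ a finite limit as $y$ tends to the center of a facet of $S$, which is impossible.

For $a=(1,-1,0,\dots,0)$, the form of Appendix C is

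$$\beta_a=(Ha)\cdot do=g_1^2\,dy_1-g_2^2\,dy_2-(g_1-g_2)\,\nu.$$

With $\phi=1/g$, it follows that

$$\beta_a\wedge d\beta_a=g_1^2g_2^2\,\big(\phi'(y_1)-\phi'(y_2)\big)\,dy_1\wedge dy_2\wedge\nu. \tag{26}$$

Property 3) makes $\mu\beta_a$ closed, so (26) must vanish.

Given $y_1+y_2<1$, we can take $y_4=\dots=y_L$ and choose a small $y_3$ with $g_3\ne g_4$, because $g$ is unbounded near zero. At this point $dy_1\wedge dy_2\wedge\nu\ne0$. Hence $\phi'(y_1)=\phi'(y_2)$ whenever $y_1+y_2<1$, so $\phi$ is affine on $(0,1)$.

Positivity and the unboundedness of $g$ near zero give $g(t)=1/(\alpha t)$ with $\alpha>0$. Integrating (25) yields $h(o)=\operatorname{softmax}(\alpha o+b)$.
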